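# Estimating the Derivatives of a Function Observed Along a Rough Curve or Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f_*:\mathbb R^d\to\mathbb R$ with square integrable partial derivatives of order $m$ is observed with noise at $n$ points, all lying on one curve or surface. We ask which of its partial derivatives, including those pointing out of the surface, can be estimated. Suppose that the surface has dimension $p$, codimension $q$, and Hölder regularity exactly $\gamma>1$, and put $s=m-q/2$. We prove that the derivatives of order $j<s$ can be estimated consistently if and only if $j\le s+1-\gamma$, and that least squares under a smoothness bound then does so. When the inequality is strict, the optimal rate for the squared error is

$$n^{-2(s-j)\Theta_j/(2(s-j)+p\Theta_j)},\qquad \Theta_j=\binom{s-\gamma}{j}\Big/\binom{s}{j}.$$

Least squares misses this rate by a power of $n$, whereas a local average of an undersmoothed spline attains it. At equality, the optimal rate is $1/\log n$. We also find the optimal exponent for estimating the price sensitivities of an option from quotes along a single Brownian price path.

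## 1. Introduction

Suppose that we observe independent and identically distributed pairs $(X_i,Y_i)$ with

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$

and wish to estimate the partial derivatives of $f_*$. For an integer $m>d/2$, put

$$E_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad J(f)=\sum_{|\alpha|=m}\int_{\mathbb R^d}(D^\alpha f)^2,$$

and let $\mathcal F_m$ be the space of functions with $J(f)<\infty$, derivatives being taken in the weak sense. Lim [14] compares three estimators in $\mathcal F_m$:

- Problem (A): minimize $E_n(f)$ subject to $J(f)\le U$.
- Problem (B): minimize $J(f)$ subject to $E_n(f)\le S_n$.
- Problem (C): minimize $E_n(f)+\lambda J(f)$.

The consistency theorems for derivatives in [14] measure the error under the law of $X$, and assume that this law has a positive density on a cube. The estimators themselves need much less. They exist, as functions on all of $\mathbb R^d$, as soon as the design points are distinct and no nonzero polynomial of degree less than $m$ vanishes on them. This can hold when all the points lie on one curve.

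Such a design arises in the example behind [14], where a trader wants the gamma of an option. A trader who uses market quotes in place of simulation sees the option value, a function of time and stock price, only along the path that the price actually took.

We therefore ask: **when the design lies on a curve or surface, which partial derivatives of $f_*$ can be recovered, and how fast?** On a smooth surface, the data say nothing about transversal derivatives. A rough surface oscillates transversally at every scale, and these oscillations carry information. Our contributions are as follows.

1. We determine exactly how many orders of derivatives can be recovered on a surface of regularity $\gamma$. Problem (A) recovers all of them without knowledge of the surface.

2. We prove an interpolation inequality for derivatives on such a surface, and show that its best exponent is the ratio $\Theta_j$ of binomial coefficients. The functions that show sharpness use $j+1$ different length scales.

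3. We find the optimal rate of convergence, and the strictly slower rate of Problem (A). The upper and lower bounds match up to constants, and the errors need only a finite variance.

4. We find the optimal exponents when the design is the graph of a Brownian motion or of its integral.

### 1.1. Literature Review

For a design density bounded away from zero, Stone [18] found the optimal squared-error rate $n^{-2(m-j)/(2m+d)}$ for derivatives of order $j$. Liu and Li [15] and Hou and Li [12] study when kernel ridge regression attains it. Gaïffas [7] treats pointwise estimation of the function at a zero of the density. For designs on smooth manifolds, Mukherjee et al. [16], Aswani et al. [1], and Bae and Polonik [2] estimate derivatives *along* the manifold. We know of no earlier consistency threshold or optimal rate for transversal derivatives.

The closest analytic work concerns local Markov inequalities, which bound the gradient of a polynomial on a piece of a set of diameter $r$ by $r^{-\gamma}$ times the polynomial. Jonsson and Wallin [13] develop the case $\gamma=1$. Bos and Milman [4] relate the general case to interpolation inequalities in which each derivative costs $\gamma$ orders of smoothness. In our notation, that corresponds to the exponent $1-\gamma j/s$. We show that the sharp exponent on rough graphs is strictly larger for every $j\ge2$ for which a polynomial rate exists. Goldman and Yomdin [8] study the related question of how a zero set forces high derivatives to be large.

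The idea that roughness identifies a transversal coefficient is familiar from rough path theory. Our roughness condition is modeled on that of Hairer and Pillai [10]; see also Friz and Shekhar [6]. Our lower-bound construction combines Whitney's method of gluing polynomials across scales [21] with the Abel–Gontcharoff interpolation polynomials [9].

### 1.2. Organization of This Paper

Section 2 fixes notation. Section 3 describes the designs and states the interpolation inequality. Section 4 gives the statistical results, and Section 5 returns to the trader. Section 6 lists open questions. The proofs are in Appendices A and B.

## 2. Definitions and Preliminaries

The law $\mu$ of $X$ is fixed and has compact support, which lies in the interior of a cube $\Omega$. We write

$$\|u\|_\mu^2=\int u^2d\mu,\qquad \|u\|_n^2=\frac1n\sum_{i=1}^nu(X_i)^2,\qquad |u|_{k,Q}^2=\sum_{|\beta|=k}\int_Q(D^\beta u)^2,$$

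and omit $Q$ when it is $\mathbb R^d$. The bilinear forms belonging to $\|\cdot\|_n^2$ and $J$ are $\langle\cdot,\cdot\rangle_n$ and $(\cdot,\cdot)_m$. The $L_2$ Sobolev space of order $k$ is $W_k$, and $\mathcal P_k$ is the space of polynomials of degree at most $k$.

Let $\mathcal Q_r$ be the grid of half-open cubes of side $r$. On each cube of $\mathcal Q_r$, let $\Pi_rf$ be the projection of $f$ onto $\mathcal P_{m-1}$ in Lebesgue $L_2$. Positive constants $c$ and $C$ may depend on $\mu$ and the fixed parameters, but not on $n$, $f_*$, or any scale.

Fix $U,\sigma>0$. The *model* consists of all $f_*$ with $J(f_*)\le U$ and all error laws with $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$. The loss of an estimator $\hat u$ of $D^\alpha f_*$ is $\|\hat u-D^\alpha f_*\|_\mu^2$. The *loss of order $j$* is the sum of these losses over $|\alpha|=j$.

An estimator *attains* the rate $a_n$ if its loss is $\mathcal O_p(a_n)$ uniformly over the model. The rate $a_n$ is a *lower bound* for an estimator if, for some $c>0$,

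$$\liminf_{n\to\infty}\ \sup_{\text{model}}\ \mathbb P(\text{loss}\ge ca_n)>0 .$$

A rate is *optimal* if it is attained by some estimator and is a lower bound for all estimators. Our lower bounds use only $N(0,\sigma^2)$ errors independent of the design.

## 3. Rough Designs and an Interpolation Inequality

The upper bounds rest on two properties of $\mu$.

**Assumption 1.** No nonzero element of $\mathcal P_{m-1}$ vanishes on the support of $\mu$. There are real numbers $p>0$ and $0\le q<d$ such that, for $0<r\le1$, the support meets at most $Cr^{-p}$ cubes of $\mathcal Q_r$, and every cube of side $r$ has mass at most $Cr^{d-q}$.

Throughout, we put

$$s=m-q/2$$

and take $j$ to be an integer with $1\le j<s$. For such $j$, the derivatives of order $j$ of any $f\in\mathcal F_m$ have well-defined traces in $L_2(\mu)$; see Lemma A.1.

**Assumption 2.** There are $\gamma\ge1$ and $\mathcal I\subset\{1,\dots,d\}$ with the following property. For each $0<r\le1$, $\mu$ is a finite sum of measures $\nu$, each carried by a set of diameter at most $Cr$, such that

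$$\|\partial_iP\|_\nu\le Cr^{-\gamma}\|P\|_\nu\qquad\text{for all }P\in\mathcal P_m,\ i\in\mathcal I.$$

We call $\alpha$ *admissible* if $\alpha_i=0$ for $i\notin\mathcal I$. Our main examples are graphs, for which we write $\mathbf x=(t,y)\in\mathbb R^p\times\mathbb R^q$.

**Assumption 3.** Here $p$ and $q$ are positive integers with $p+q=d$, and $\gamma>1$ is not an integer.

i. $X=(T,\varphi(T))$, where $\varphi\in C^\gamma([0,1]^p;\mathbb R^q)$ and $T$ has a density on $[0,1]^p$ that is bounded above and away from zero.

ii. For every cube $I\subset[0,1]^p$ of side $r$, every unit vector $v\in\mathbb R^q$, and every polynomial $P$ of degree at most $\lfloor\gamma\rfloor$,
$$\sup_I|v\cdot\varphi-P|\ge cr^\gamma.$$

Part (ii) says that $\varphi$ is nowhere, and in no direction, smoother than part (i) requires.

**Proposition 1.** *Assumption 3 implies Assumptions 1 and 2 with the same $p,q,\gamma$ and with $\mathcal I=\{1,\dots,d\}$. For every choice of $p,q,\gamma$ in Assumption 3, its conditions on $\varphi$ are met by*

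$$\varphi_l(t)=\sum_{k\ge0}2^{-(qk+l)\gamma}\cos(2^{qk+l}t_1),\qquad 1\le l\le q.$$

For $j\le s+1-\gamma$ and $0<\lambda\le1$, define

$$\Theta_j=\prod_{i=0}^{j-1}\Big(1-\frac{\gamma}{s-i}\Big),\qquad \omega_j(\lambda)=\begin{cases}\lambda^{\Theta_j},&j<s+1-\gamma,\\ 1/\log(e/\lambda),&j=s+1-\gamma.\end{cases}$$

**Proposition 2.** *Under Assumptions 1 and 2, let $\alpha$ be admissible with $|\alpha|=j\le s+1-\gamma$. For all $f\in\mathcal F_m$ and $0<\lambda\le1$,*

$$\|D^\alpha f\|_\mu^2\le C\,\omega_j(\lambda)\big\{\lambda^{-1}\|f\|_\mu^2+J(f)\big\}.\tag{1}$$

We obtain (1) by iterating a first-order inequality $j$ times. The next proposition shows that nothing is lost in the iteration. Fix a nonzero $\eta\in C_c^\infty((0,1)^p)$. For a cube $I=t_I+[0,h]^p$, put $\eta_I(t)=\eta((t-t_I)/h)$.

**Proposition 3.** *Under Assumption 3(i), let $I\subset[0,1]^p$ be a cube of sufficiently small side $h$. There is $g\in\mathcal F_m$, supported in the interior of $I\times\mathbb R^q$, whose derivative $\partial_{y_1}^jg$ equals $h^{s-j}\eta_I$ on the graph of $\varphi$ and which has the following properties.*

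i. *If $j<s+1-\gamma$, then $g$ is smooth, $J(g)\le Ch^p$, and $|g|\le Ch^{(s-j)/\Theta_j}$ on the graph.*

ii. *If $j=s+1-\gamma$, then for any integer $N\ge1$ we can take $g$ smooth, with $J(g)\le CN$ and $|g|\le C2^{-N}$ on the graph.*

iii. *If $j>s+1-\gamma$, then $g=0$ on the graph.*

**Remark 1.** When $\gamma=1$, the product telescopes to the classical exponent $1-j/s$. When $\gamma>1$, we have $\Theta_j<1-j/s$, and so $\Theta_j-\Theta_{j+1}=\gamma\Theta_j/(s-j)<\gamma/s$. Hence $\Theta_j>1-\gamma j/s$ for $j\ge2$. An argument at a single scale reaches only the orders up to $s/\gamma$, whereas the true range extends to $s+1-\gamma$.

## 4. Consistency and Rates of Convergence

Let $\hat f_n$, $\hat g_n$, and $f_{n,\lambda}$ denote solutions to Problems (A), (B), and (C). Put

$$\lambda_n=n^{-(2m-d+p)/(2m-d+2p)},$$

which equals $n^{-2s/(2s+p)}$ when $p+q=d$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha$ be admissible with $|\alpha|=j\le s+1-\gamma$. Then $D^\alpha\hat f_n$ attains the rate $\omega_j(\lambda_n)$. If $\mathbb P(0\le S_n-E_n(f_*)\le\zeta_n)\to1$ for constants $\zeta_n\to0$, then the loss of $D^\alpha\hat g_n$ is $\mathcal O_p(\omega_j(\lambda_n+\zeta_n))$.*

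When $\gamma>1$, it is better to smooth less and to average afterward. For $j<s+1-\gamma$, put

$$\kappa_j=\frac{2(s-j)\Theta_j}{2(s-j)+p\Theta_j},\qquad h_n=n^{-\Theta_j/(2(s-j)+p\Theta_j)}.$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha$ be admissible with $|\alpha|=j<s+1-\gamma$. With $\lambda=h_n^{-p}/n$, the estimator $D^\alpha\Pi_{h_n}f_{n,\lambda}$, differentiated cube by cube, attains the rate $n^{-\kappa_j}$.*

Our main result shows that both theorems are sharp on every rough graph.

**Theorem 3.** *Under Assumption 3, consider the loss of order $j$, where $1\le j<s$.*

i. *If $j<s+1-\gamma$, the optimal rate is $n^{-\kappa_j}$. The strictly slower rate $n^{-2s\Theta_j/(2s+p)}$ is attained by Problem (A) and is also a lower bound for it.*

ii. *If $j=s+1-\gamma$, the optimal rate is $1/\log n$, and Problem (A) attains it.*

iii. *If $j>s+1-\gamma$, no estimator is consistent at every $f_*$ in the model.*

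*The lower bounds for arbitrary estimators, and part (iii), need only Assumption 3(i).*

The lower bounds hold even if $\varphi$ is known, while neither estimator uses $\varphi$. Table 1 gives an example.

**Table 1.** Rates on a plane curve with $\gamma=3/2$ when $m=4$.

| Order $j$ | $\Theta_j$ | Optimal rate | Problem (A) |
|---|---|---|---|
| 1 | $4/7$ | $n^{-20/39}$ | $n^{-1/2}$ |
| 2 | $8/35$ | $n^{-24/113}$ | $n^{-1/5}$ |
| 3 | $0$ | $1/\log n$ | $1/\log n$ |

## 5. Stock Trader's Problem

Let $W$ be a Brownian motion on $[0,1]$, and let $T$ be uniform on $[0,1]$ and independent of $W$. We condition on the path, so that all $n$ observations lie on one curve. We call $\kappa$ the *optimal exponent* if, for every $\epsilon>0$, the rate $n^{-\kappa+\epsilon}$ is attained and $n^{-\kappa-\epsilon}$ is a lower bound for all estimators.

**Theorem 4.** *Let $d=2$. The following statements hold for almost every path of $W$.*

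i. *If $X=(T,W_T)$ and $1\le j\le m-1$, the optimal exponent for estimating $\partial_y^jf_*$ is*
$$\frac{4(m-j)-1}{4m+2},$$
*and Problem (A) achieves it.*

ii. *If $X=(T,\int_0^TW_u\,du)$ and $1\le j\le m-2$, the optimal exponent for the loss of order $j$ is $\kappa_j$, computed with $p=q=1$ and $\gamma=3/2$.*

In the Black–Scholes model, the rescaled log price has the same null sets as $W$. Along the path, gamma is a combination, with bounded coefficients, of the first two derivatives in log price. With $m=4$, the value used in [14], Problem (A) therefore estimates gamma from one path with squared error $\mathcal O_p(n^{-7/18+\epsilon})$. Stone's rate for a design that fills a square is $n^{-2/5}$, so little is lost by observing only one path.

## 6. Conclusions

We close with two questions that our results leave open.

### 6.1. Adapting to the Roughness

Problem (A) does not use $\gamma$, but the optimal estimator of Theorem 2 does. It would be useful to tune that estimator from the design points alone.

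### 6.2. Finer Results for Brownian Paths

Theorem 4 determines exponents but not logarithmic factors. Part (i) also leaves open the optimal rates for derivatives with respect to time.

## Appendix A. Proofs of Propositions 1–3

We begin with a classical trace estimate; compare [13].

**Lemma A.1.** *Under Assumption 1, let $Q$ be a cube of side $r$, let $k>q/2$ be an integer, and let $P$ be the $L_2(Q)$ projection of $u\in W_k(Q)$ onto $\mathcal P_{k-1}$. Then*

$$\|u1_Q\|_\mu\le C\big(r^{-q/2}|u|_{0,Q}+r^{k-q/2}|u|_{k,Q}\big),\tag{A.1}$$

$$\|1_QD^\beta(u-P)\|_\mu\le Cr^{k-q/2-|\beta|}|u|_{k,Q}\qquad\text{for }|\beta|<k-q/2.\tag{A.2}$$

**Proof.** Let $u$ be smooth, and let $u_l$ be its piecewise projection onto $\mathcal P_{k-1}$ on the dyadic subcubes of $Q$ of side $2^{-l}r$. A piecewise polynomial $v$ of bounded degree on cubes of side $\delta$ satisfies $\|v\|_\mu\le C\delta^{-q/2}|v|_0$. By the Bramble–Hilbert lemma,

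$$\|u_{l+1}-u_l\|_\mu\le C(2^{-l}r)^{k-q/2}|u|_{k,Q}.$$

Since $u_l\to u$ uniformly, summation gives (A.1). By density, this defines the trace on $W_k(Q)$. For (A.2), apply (A.1) with order $k-|\beta|$ to $D^\beta(u-P)$, and use the Bramble–Hilbert lemma again. □

Take $Q=\Omega$ and $k=m$. Since $\|\cdot\|_\mu$ is a norm on $\mathcal P_{m-1}$, we also obtain

$$\|f\|_{W_m(\Omega)}^2\le C\{\|f\|_\mu^2+J(f)\}.\tag{A.3}$$

**Proof of Proposition 1.** The covering and mass bounds hold because $\varphi$ is Lipschitz.

*Step 1: rescaled pieces of the graph are not algebraic.* For $I=t_I+[0,r]^p$, let $\tau_I$ be the Taylor polynomial of $\varphi$ at $t_I$ of degree $\lfloor\gamma\rfloor$. Put

$$\psi_I(u)=r^{-\gamma}(\varphi-\tau_I)(t_I+ru),\qquad u\in[0,1]^p.\tag{A.4}$$

These maps are bounded in $C^\gamma$. Their uniform closure $\mathcal K$ is therefore compact. Every $\psi\in\mathcal K$ belongs to $C^\gamma$ and satisfies Assumption 3(ii), because that condition is preserved by the rescaling and by uniform limits.

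Suppose that a nonzero polynomial $F(u,z)$ vanishes on the graph of some $\psi\in\mathcal K$, and choose $F$ of least degree. Then $\nabla F\ne0$ at some point $(u_0,\psi(u_0))$ with $u_0$ interior. Differentiating $F(u,\psi(u))=0$ shows that $v=\nabla_zF(u_0,\psi(u_0))\ne0$. If $\tau$ is the Taylor polynomial of $\psi$ at $u_0$ of degree $\lfloor\gamma\rfloor$, then

$$0=F(u,\tau(u))+v\cdot(\psi-\tau)(u)+O(|u-u_0|^{\gamma+1}).$$

Since $F(u,\tau(u))$ is a polynomial, $v\cdot\psi$ differs from a polynomial of degree at most $\lfloor\gamma\rfloor$ by $O(|u-u_0|^{\lfloor\gamma\rfloor+1})$. This contradicts Assumption 3(ii).

*Step 2: the Markov inequality.* By Step 1 and compactness,

$$\int|\nabla F(u,\psi(u))|^2du\le C\int F(u,\psi(u))^2du\tag{A.5}$$

for all $\psi\in\mathcal K$ and all polynomials $F$ of degree at most $m\lfloor\gamma\rfloor$. Given $P\in\mathcal P_m$, apply this to

$$F(u,z)=P\big(t_I+ru,\ \tau_I(t_I+ru)+r^\gamma z\big).\tag{A.6}$$

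We have $\nabla_zF=r^\gamma\nabla_yP$ and $\nabla_uF=r(\nabla_tP+(D\tau_I)^\top\nabla_yP)$. Since $D\tau_I$ is bounded on $I$, it follows that $|\nabla P|\le Cr^{-\gamma}|\nabla F|$. Dividing $[0,1]^p$ into equal cubes gives Assumption 2. Step 1 applied to (A.6) also shows that no nonzero $P$ vanishes on the graph of $\varphi$.

*Step 3: the example.* This is a version of the classical argument for Weierstrass functions [11], whose membership in $C^\gamma$ is standard. It suffices to take $p=1$. Write

$$v\cdot\varphi=\sum_{N\ge1}c_N2^{-N\gamma}\cos(2^Nt).$$

Here $|c_N|\le1$, and any $q$ consecutive indices include one with $|c_N|\ge q^{-1/2}$. Let $L=\lfloor\gamma\rfloor+1$, and fix $\eta_0\in C_c^\infty(0,1)$ with integral one. For $I=[t_I,t_I+r]$ and $2^Nr\ge1$, put

$$w(t)=2^{-NL}\frac{d^L}{dt^L}\Big[r^{-1}\eta_0\Big(\frac{t-t_I}r\Big)e^{-i2^Nt}\Big].$$

Then $\int|w|\le C$, and $w$ annihilates polynomials of degree less than $L$. Moreover,

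$$\Big|\int e^{i\xi t}w(t)\,dt\Big|=(2^{-N}|\xi|)^L\,|\hat\eta_0(r(2^N-\xi))|.$$

This equals one at $\xi=2^N$. At any other $\xi=\pm2^{N'}$ it is at most $C(2^Nr)^{-L}2^{-L(N-N')_+}$. Consequently, for every polynomial $P$ of degree less than $L$,

$$C\sup_I|v\cdot\varphi-P|\ge2^{-N\gamma}\big\{|c_N|/2-C(2^Nr)^{-L}\big\}.$$

For a large constant $R$, choose $N$ with $|c_N|\ge q^{-1/2}$ and $R\le2^Nr\le2^qR$. This proves Assumption 3(ii). □

**Proof of Proposition 2.** *Step 1: one derivative.* Let $k\le m+1$ be an integer with $k-q/2>1$, and let $i\in\mathcal I$. We claim that

$$\|\partial_iu\|_\mu\le C\big(r^{-\gamma}\|u\|_\mu+r^{k-q/2-\gamma}|u|_k\big),\qquad0<r\le1.\tag{A.7}$$

Assign each measure in Assumption 2 to a cube $Q\in\mathcal Q_r$ that meets its support, and let $\nu_Q\le\mu$ be the sum of those assigned to $Q$. Then $\nu_Q$ satisfies the same Markov inequality. It is carried by a fixed dilate $Q^*$ of $Q$, and these dilates have bounded overlap. If $P$ is the projection of $u$ onto $\mathcal P_{k-1}$ on $Q^*$, then

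$$\|\partial_iu\|_{\nu_Q}\le Cr^{-\gamma}\big(\|u\|_{\nu_Q}+\|u-P\|_{\nu_Q}\big)+\|\partial_i(u-P)\|_{\nu_Q}.$$

Apply (A.2), use $\gamma\ge1$, and sum the squares over $Q$. This proves (A.7).

*Step 2: iteration.* By homogeneity, assume that $\|f\|_\mu^2\le\lambda$ and $J(f)\le1$. Pass from $u_0=f$ to $u_j=D^\alpha f$ one derivative at a time, so that $|u_l|_{m-l}\le1$. Suppose that $\|u_l\|_\mu\le Ca$ with $a\le1$. Then (A.7) with $k=m-l$ and $r=a^{1/(s-l)}$ gives

$$\|u_{l+1}\|_\mu\le Ca^{1-\gamma/(s-l)}.$$

Thus $\|u_l\|_\mu^2\le C\lambda^{\Theta_l}$ for $l\le j$, where $\Theta_0=1$. This proves (1) when $j<s+1-\gamma$.

*Step 3: the boundary case.* Let $j=s+1-\gamma$. Put $u=u_{j-1}$, $k=m-j+1$, and $a=\lambda^{\Theta_{j-1}/2}$. Then $k-q/2=\gamma>1$ and $\|u\|_\mu\le Ca$. By (A.3), multiplication by a cutoff equal to one near the support of $\mu$ lets us assume that $\|u\|_{W_k(\mathbb R^d)}\le C$.

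Write $u=v+w$, where $v$ contains the frequencies $|\xi|\le1/r$. Inequality (A.1) with order $k-1$, summed over $\mathcal Q_r$, gives

$$\|w\|_\mu\le Cr^{\gamma-1}|w|_{k-1},\qquad\|\partial_iw\|_\mu\le Cr^{\gamma-1}.$$

Inequality (A.7) with order $k+1$ gives

$$\|\partial_iv\|_\mu\le C\{r^{-\gamma}(a+\|w\|_\mu)+r|v|_{k+1}\}.$$

Therefore,

$$\|\partial_iu\|_\mu^2\le C\Big\{r^{-2\gamma}a^2+r^{2\gamma-2}+\int\min\big(r|\xi|,(r|\xi|)^{-1}\big)^2|\xi|^{2k}|\hat u(\xi)|^2d\xi\Big\}.$$

Sum over the dyadic $r\in[a^{1/\gamma},1]$. The sum of the right sides is bounded, and there are at least $c\log(e/\lambda)$ terms. This proves (1). □

**Proof of Proposition 3.** *Step 1: smoothing the graph.* Put $\delta_k=2^{-k}$. For smooth functions of $t$, define

$$[a]_k=\sum_{|\beta|\le m}\delta_k^{|\beta|}\|D^\beta a\|_\infty/\beta!\,.$$

These norms are submultiplicative and nonincreasing in $k$.

Extend $\varphi$ to a compactly supported $C^\gamma$ map. Convolve it at scale $\delta_k$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor\gamma\rfloor$ vanish. Call the result $\varphi^k$, and let $z_k$ be its first component. Taylor's formula gives

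$$\|\varphi-\varphi^k\|_\infty\le C\delta_k^\gamma,\qquad[z_{k+1}-z_k]_k\le C\delta_k^\gamma,\qquad\|D^\beta\varphi^k\|_\infty\le C\delta_k^{1-|\beta|}\tag{A.8}$$

for $1\le|\beta|\le m$. Let $\chi$ be smooth, equal to one on the unit ball of $\mathbb R^q$, and supported in the ball of radius two. Put

$$\chi_k(t,y)=\chi\big((y-\varphi^k(t))/\delta_k\big).$$

Then $|D^\beta\chi_k|\le C\delta_k^{-|\beta|}$ for $|\beta|\le m$. Because $\gamma>1$, for large $k$ the function $\chi_k$ equals one near the graph and vanishes where $|y-\varphi(t)|>3\delta_k$.

*Step 2: the construction for part (i).* Put $r_{j+1}=h$ and $A_j=h^{s-j}$. For $i=j,\dots,1$, define

$$r_i=A_i^{1/(s-i+1-\gamma)},\qquad A_{i-1}=A_ir_i^\gamma=r_i^{s-i+1}.$$

Then $r_1\le\dots\le r_{j+1}$ and $A_0=A_j^{1/\Theta_j}$. The monotonicity of the $r_i$ also gives

$$A_{l'}\,r_{l+1}^{\gamma(l'-l)}\le A_l\qquad\text{for }0\le l\le l'\le j.\tag{A.9}$$

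Let $k_i=\lceil\log_2(1/r_i)\rceil$, and write $\partial=\partial_{y_1}$. For $k_{j+1}\le k\le k_1$, let $F_k(t,y_1)$ be the polynomial of degree $j$ in $y_1$ determined by

$$\partial^jF_k=A_j,\qquad\partial^lF_k\big(t,z_{\min(k,k_{l+1})}(t)\big)=0\quad(0\le l<j).$$

Thus the $l$th derivative is made to vanish on finer and finer approximations of the graph, until the scale $r_{l+1}$ is reached. Define

$$g=\eta_I\Big\{\chi_{k_{j+1}}F_{k_{j+1}}+\sum_{k=k_{j+1}}^{k_1-1}\chi_k(F_{k+1}-F_k)\Big\}.\tag{A.10}$$

Near the graph, $g=\eta_IF_{k_1}$. In particular, $\partial^jg=A_j\eta_I$ there.

*Step 3: the size of $g$ on the graph.* Put $a_{l,k}(t)=\partial^lF_k(t,z_k(t))$. We prove by downward induction on $l$ that

$$[a_{l,k}]_k\le CA_l.\tag{A.11}$$

This is clear for $l=j$. If $l<j$ and $k\le k_{l+1}$, then $a_{l,k}=0$. If $k>k_{l+1}$, put $\Delta=z_{k_{l+1}}-z_k$. Summing (A.8) gives $[\Delta]_k\le Cr_{l+1}^\gamma$. The definition of $F_k$ gives

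$$0=\sum_{l'\ge l}a_{l',k}\,\frac{\Delta^{l'-l}}{(l'-l)!}.$$

Now (A.11) follows from (A.9) and the induction hypothesis.

Expanding $F_{k_1}$ about $z_{k_1}$, we conclude that on the graph

$$|g|\le C\sum_{l=0}^jA_lr_1^{\gamma l}\le CA_0=Ch^{(s-j)/\Theta_j}.$$

*Step 4: the bound on $J(g)$.* Let $k_{i+1}\le k<k_i$, where $1\le i\le j$. The conditions on derivatives of order at least $i$ are the same for $F_k$ and $F_{k+1}$. Hence $F_k-F_{k+1}$ has degree less than $i$ in $y_1$. For $l<i$, the derivative $\partial^lF_k$ vanishes at $z_k$, and $\partial^lF_{k+1}$ vanishes at $z_{k+1}$. It follows that

$$F_k-F_{k+1}=\sum_{l<i}b_l\,\frac{(y_1-z_{k+1})^l}{l!},\qquad b_l=\sum_{l'\ge i}a_{l',k}\,\frac{(z_{k+1}-z_k)^{l'-l}}{(l'-l)!}.$$

Since $\delta_k\le r_{i+1}$, the bounds (A.8), (A.9), and (A.11) give $[b_l]_k\le CA_i\delta_k^{\gamma(i-l)}$. On the support of $\chi_k$, we have $|D^\beta(y_1-z_{k+1})|\le C\delta_k^{1-|\beta|}$ for $|\beta|\le m$. Also, $\gamma(i-l)+l\ge\gamma+i-1$ for $l<i$. As $\delta_k\le h$, Leibniz's rule yields

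$$\big|D^\beta\{\eta_I\chi_k(F_{k+1}-F_k)\}\big|\le CA_i\delta_k^{\gamma+i-1-m},\qquad|\beta|=m.\tag{A.12}$$

The support of this term has volume at most $Ch^p\delta_k^q$. Its seminorm $J^{1/2}$ is therefore at most

$$Ch^{p/2}A_i\delta_k^{\gamma+i-1-s}=Ch^{p/2}(r_i/\delta_k)^{s-i+1-\gamma}.$$

The exponent is positive and $\delta_k>r_i$, so these bounds sum over $k$ to at most $Ch^{p/2}$.

Finally, $F_{k_{j+1}}=A_j(y_1-z_{k_{j+1}})^j/j!$. The first term of (A.10) thus has seminorm at most $CA_jh^{j-m+d/2}=Ch^{p/2}$. This proves part (i).

*Step 5: parts (ii) and (iii).* Keep $A_j$ and $k_{j+1}$, and use (A.10) with $k_1=\dots=k_j=k_{j+1}+N$. Now $F_k=A_j(y_1-z_k)^j/j!$ for every $k$. Hence $|g|\le C2^{-N}$ on the graph, and (A.12) holds with $i=j$.

If $j=s+1-\gamma$, the right side of (A.12) is at most $C\delta_k^{-q/2}$. The derivatives of order $m$ of the sum in (A.10) are then bounded by

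$$C\max(|y-\varphi(t)|,\delta_{k_1})^{-q/2}.$$

They vanish where $|y-\varphi(t)|>3\delta_{k_{j+1}}$. Integration gives $J(g)\le CN$.

If $j>s+1-\gamma$, the seminorms of the terms are at most $C\delta_k^{\gamma+j-1-s}$, which is summable. The supports lie in a fixed compact set, so $g$ converges in $W_m(\mathbb R^d)$ as $N\to\infty$. The limit vanishes on the graph. By (A.1), the trace of its derivative $\partial^j$ is $A_j\eta_I$. □

## Appendix B. Proofs of Theorems 1–4

Put

$$\|f\|_{n,\lambda}^2=\|f\|_n^2+\lambda J(f),\qquad\|f\|_{\mu,\lambda}^2=\|f\|_\mu^2+\lambda J(f).$$

The next two lemmas use standard arguments; see van de Geer [20] for the first and Assouad's method in Tsybakov [19] for the second.

**Lemma B.1.** *Under Assumption 1, let $\lambda\le1$ depend on $n$, with $n\lambda\to\infty$. With probability tending to one,*

$$\tfrac12\|f\|_{\mu,\lambda}^2\le\|f\|_{n,\lambda}^2\le\tfrac32\|f\|_{\mu,\lambda}^2\qquad\text{for all }f\in\mathcal F_m.\tag{B.1}$$

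**Proof.** By (A.3), the unit ball $\mathcal B$ of $\|\cdot\|_{\mu,\lambda}$ lies in a ball of $W_m(\Omega)$ of radius $C\lambda^{-1/2}$. By Birman and Solomyak [3], its metric entropy in the supremum norm at radius $x$ is at most $C(x\sqrt\lambda)^{-d/m}$. Let

$$Z=\sup_{f\in\mathcal B}\big|\|f\|_n^2-\|f\|_\mu^2\big|.$$

For $f,g\in\mathcal B$, we have $\|f^2-g^2\|_n\le2(1+Z)^{1/2}\sup_\Omega|f-g|$. Since $d<2m$, symmetrization and Dudley's entropy bound give

$$\mathbb EZ\le C(n\lambda)^{-1/2}(1+\mathbb EZ)^{1/2}.$$

As $Z$ is bounded for each $n$, this implies $\mathbb EZ\to0$. □

On the event (B.1), $\mathcal F_m$ is a Hilbert space under $\|\cdot\|_{n,\lambda}$. Let $\xi_\lambda$ represent the functional $f\mapsto\langle\varepsilon,f\rangle_n$ in this space. Writing $\mathbb E_X$ for expectation given the design, we have

$$\mathbb E_X\langle\xi_\lambda,f\rangle_{n,\lambda}^2\le\sigma^2\|f\|_n^2/n.\tag{B.2}$$

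**Lemma B.2.** *Let $g_1,\dots,g_K$ be smooth functions with disjoint supports such that*

$$\sum_kJ(g_k)\le U,\qquad n\|g_k\|_\mu^2\le\sigma^2,\qquad\|D^\alpha g_k\|_\mu^2\ge b/K.$$

*For every estimator of $D^\alpha f_*$, there is an element of the model under which the loss is at least $b/32$ with probability at least $1/7$.*

**Proof.** Take Gaussian errors and $f_*=\sum_ke_kg_k$, with $e$ uniform on $\{0,1\}^K$. Let $\hat e$ index the derivative nearest to the estimator, and let $H$ be the Hamming distance between $\hat e$ and $e$. The loss is at least $bH/(4K)$.

Neighboring hypotheses have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Thus $\mathbb EH\ge K/4$. Since $H\le K$, we obtain $\mathbb P(H\ge K/8)\ge1/7$. □

**Proof of Theorem 1.** Put $\lambda=\lambda_n$ and $h=n^{-1/(2m-d+2p)}$, so that $\lambda=h^{2m-d+p}=h^{-p}/n$. Work on the event (B.1).

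Let $\mathcal H_0$ consist of those $f$ for which $\Pi_hf$ vanishes on every grid cube that meets the support of $\mu$. This is a closed subspace of codimension at most $Ch^{-p}$. By the rescaled Sobolev inequality, its elements satisfy $f(X_i)^2\le Ch^{2m-d}J(f)$. An orthonormal basis $(e_k)$ of $\mathcal H_0$ therefore satisfies $\sum_ke_k(X_i)^2\le Ch^{2m-d}/\lambda$. Complete it to a basis of $\mathcal F_m$ and sum (B.2). This gives

$$\mathbb E_X\|\xi_\lambda\|_{n,\lambda}^2\le\frac Cn\Big(h^{-p}+\frac{h^{2m-d}}\lambda\Big)\le C\lambda_n.\tag{B.3}$$

Suppose that $J(f)\le U$ and $E_n(f)\le E_n(f_*)+\zeta$, and put $g=f-f_*$. Then $J(g)\le4U$ and

$$-\zeta\le E_n(f_*)-E_n(f)\le2\|\xi_\lambda\|_{n,\lambda}\|g\|_{n,\lambda}-\|g\|_{n,\lambda}^2+4U\lambda.\tag{B.4}$$

By (B.1) and (B.3), $\|g\|_\mu^2=\mathcal O_p(\lambda_n+\zeta)$. Now apply (1) with parameter $\lambda_n+\zeta$.

This covers $\hat f_n$ with $\zeta=0$. It also covers $\hat g_n$ with $\zeta=\zeta_n$, since $J(\hat g_n)\le J(f_*)$ whenever $f_*$ is feasible for Problem (B). □

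**Proof of Theorem 2.** Write $h=h_n$. Then $n\lambda\to\infty$ and $\lambda^{\Theta_j}=h^{2(s-j)}=n^{-\kappa_j}$. Work on the event (B.1), and regard $B=D^\alpha\Pi_h$ as an operator from $(\mathcal F_m,\|\cdot\|_{n,\lambda})$ to $L_2(\mu)$. Its rank is at most $Ch^{-p}=Cn\lambda$. By (A.2),

$$\|Bf-D^\alpha f\|_\mu^2\le Ch^{2(s-j)}J(f).\tag{B.5}$$

Together with (1), this gives $\lambda\|B\|^2\le Cn^{-\kappa_j}$.

The normal equations for Problem (C) give $f_{n,\lambda}-f_*=b+\xi_\lambda$, where $\langle b,f\rangle_{n,\lambda}=-\lambda(f_*,f)_m$ for all $f$. In particular, $\|b\|_{n,\lambda}^2\le\lambda U$. Applying (B.2) to the singular vectors of $B$, we obtain

$$\mathbb E_X\|B(f_{n,\lambda}-f_*)\|_\mu^2\le\Big(\lambda U+\frac{\sigma^2\operatorname{rank}B}n\Big)\|B\|^2\le Cn^{-\kappa_j}.$$

Inequality (B.5) with $f=f_*$ completes the proof. □

**Proof of Theorem 3.** The upper bounds follow from Proposition 1 and Theorems 1 and 2. The inequality $\kappa_j>2s\Theta_j/(2s+p)$ is equivalent to $\Theta_j<1-j/s$, which holds by Remark 1. For the lower bounds, it suffices to consider $D^\alpha=\partial_{y_1}^j$.

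*Step 1: arbitrary estimators.* For part (i), take $K=\lfloor1/h_n\rfloor^p$ cubes of side $h_n$ with disjoint interiors. Multiply the corresponding functions of Proposition 3(i) by a small constant. Since $nh_n^{p+2(s-j)/\Theta_j}=1$, Lemma B.2 applies with $b=ch_n^{2(s-j)}=cn^{-\kappa_j}$.

For part (ii), fix $I$ and take $N=\lceil\log_2n\rceil$ in Proposition 3(ii). Lemma B.2 applies to the single function $cg/\sqrt N$, with $b$ of order $1/\log n$.

For part (iii), the zero function and a small multiple of the function in Proposition 3(iii) generate the same data. Their derivatives differ in $L_2(\mu)$.

It remains to prove the lower bound for Problem (A) in part (i). We use Gaussian errors.

*Step 2: the multiplier of Problem (A).* Let $\hat f^0$ solve Problem (A) when $f_*=0$. Since $U>0$, there is a Lagrange multiplier $\hat\lambda\ge0$ such that $\hat f^0$ minimizes $E_n+\hat\lambda J$ and $\hat\lambda(J(\hat f^0)-U)=0$. By (B.3) and (B.4), there is $C_0$ such that

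$$E_n(0)-E_n(\hat f^0)\le C_0\lambda_n$$

with probability at least $0.9$ for large $n$.

Put $\delta=c_1n^{-1/(2s+p)}$. Choose $K\asymp\delta^{-p}$ disjointly supported translates of a standard bump of width $\delta$ and height one, centered on the graph. By Chernoff's bound, all their squared empirical norms exceed $c\delta^p$ with probability tending to one. The least squares fit $w$ of the errors on these bumps then satisfies

$$E_n(0)-E_n(w)=\|w\|_n^2,\qquad J(w)\le C\delta^{-2s}\|w\|_n^2.$$

Given such a design, $n\|w\|_n^2/\sigma^2$ is chi-squared with $K$ degrees of freedom. For small enough $c_1$, therefore, $\|w\|_n^2\ge2C_0\lambda_n$ with probability tending to one. On these events,

$$\hat\lambda J(w)\ge E_n(\hat f^0)-E_n(w)\ge\|w\|_n^2/2.$$

Hence, for large $n$, with probability at least $0.8$ we have both $\hat\lambda\ge c\lambda_n$ and (B.1) for $\lambda=\lambda_n$.

*Step 3: a signal that Problem (A) misses.* For a small constant $\vartheta>0$, define $h$ by $h^{2(s-j)/\Theta_j}=\vartheta\lambda_n$. Let $g$ be a small fixed multiple of the sum of the functions of Proposition 3(i) over $\lfloor1/h\rfloor^p$ cubes with disjoint interiors. Then

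$$J(g)\le U,\qquad\|g\|_n^2\le C\vartheta\lambda_n,\qquad\|D^\alpha g\|_\mu^2\ge c(\vartheta\lambda_n)^{\Theta_j},$$

with constants independent of $\vartheta$. Let $\hat f^1$ solve Problem (A) for $f_*=g$, with the same design and errors, and put $\Delta=\hat f^1-\hat f^0$.

Optimality of $\hat f^1$ gives $\langle g+\varepsilon-\hat f^1,\Delta\rangle_n\ge0$. On the event of Step 2, $J(\hat f^0)=U\ge J(\hat f^1)$, and so

$$\langle\varepsilon-\hat f^0,\Delta\rangle_n=\hat\lambda(\hat f^0,\Delta)_m\le-\hat\lambda J(\Delta)/2.$$

Subtracting yields $\|\Delta\|_n^2+\hat\lambda J(\Delta)/2\le\langle g,\Delta\rangle_n$. Hence

$$\|\Delta\|_n^2+\hat\lambda J(\Delta)\le\|g\|_n^2\le C\vartheta\lambda_n.$$

By (B.1) and (1), $\|D^\alpha\Delta\|_\mu^2\le C\vartheta\lambda_n^{\Theta_j}$. Since $\Theta_j<1$, we can choose $\vartheta$ so that this is at most $\|D^\alpha g\|_\mu^2/4$. Then

$$\|D^\alpha(\hat f^1-g)\|_\mu+\|D^\alpha\hat f^0\|_\mu\ge\|D^\alpha g\|_\mu/2.$$

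Under at least one of $f_*=0$ and $f_*=g$, the loss therefore exceeds $c\lambda_n^{\Theta_j}$ with probability at least $0.4$. □

**Proof of Theorem 4.** Let $(\varphi,\gamma_0)$ be $(W,1/2)$ in part (i) and $(\int_0^\cdot W,3/2)$ in part (ii). Define $\psi_I$ by (A.4) with exponent $\gamma_0$. Each $\psi_I$ has the law of $\varphi$, and intervals with disjoint interiors give independent copies. The substitution (A.6) is now affine, so it preserves degrees.

*Step 1: a random Markov inequality.* Let $G(\psi)$ be the Gram matrix in $L_2[0,1]$ of the functions $u^a\psi(u)^b$ with $a+b\le m$, and let $e(\psi)$ be its least eigenvalue.

We first note that $e(\varphi)>0$ almost surely. Otherwise, take a nonzero polynomial $F(u,z)$ of least degree that vanishes on the graph. Then $\partial_zF$ is nonzero somewhere on the graph. The implicit function theorem makes $\varphi$ analytic on an interval, an event of probability zero.

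Carbery and Wright [5] prove that a nonzero polynomial $Z$ of degree at most $D$ in any number of Gaussian variables satisfies

$$\mathbb P\big(|Z|\le x(\mathbb EZ^2)^{1/2}\big)\le C_Dx^{1/D}.$$

By approximation with Riemann sums, this applies to $\det G(\varphi)$. The trace of $G(\varphi)$ has all moments, so $\mathbb P(e(\varphi)\le x)\le Cx^{c_0}$ for some $c_0>0$.

Now divide $[0,1]$ into $N$ equal intervals $I$. The inverse of the substitution (A.6) has coefficients bounded by $C_N(1+\|W\|_\infty)$, so

$$e(\varphi)\ge c_N(1+\|W\|_\infty)^{-2m}\max_Ie(\psi_I).$$

Independence and the Gaussian tail of $\|W\|_\infty$ give $\mathbb P(e(\varphi)\le x)\le C_Nx^{c_0N/2}$ for every $N$. Consequently,

$$V(\varphi)=(1+\|\varphi\|_\infty)^{2m}/e(\varphi)$$

has all moments. By the Borel–Cantelli lemma, almost surely, for every $\epsilon>0$ there is $C$ such that $V(\psi_I)\le C|I|^{-\epsilon}$ for all dyadic intervals $I$. Thus (A.5) holds for $\psi_I$ and $F\in\mathcal P_m$, with constant $C|I|^{-\epsilon}$.

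*Step 2: part (ii).* As in the proof of Proposition 1, Assumptions 1 and 2 now hold with $p=q=1$, $\mathcal I=\{1,2\}$, and any $\gamma>3/2$. Assumption 3(i) holds for any $\gamma\in(1,3/2)$. Apply Theorem 2 and the lower bound of Theorem 3(i), and use the continuity of $\kappa_j$ in $\gamma$.

*Step 3: the upper bound in part (i).* Brownian motion is Hölder continuous of every order below $1/2$. So is its local time as a function of time, uniformly in the level; see Revuz and Yor [17, Chapter VI]. The graph therefore meets at most $Cr^{-3/2-\epsilon}$ squares of $\mathcal Q_r$. By the occupation formula, every square of side $r$ has mass at most $Cr^{3/2-\epsilon}$. Thus Assumption 1 holds with $p=3/2+\epsilon$ and $q=1/2+\epsilon$.

Over a dyadic interval of length $\ell\asymp r^{2+\epsilon}$, the graph has diameter at most $Cr$. By Step 1, the corresponding part $\nu$ of $\mu$ satisfies $\|\partial_yP\|_\nu\le C\ell^{-1/2-\epsilon}\|P\|_\nu$. Hence Assumption 2 holds with $\mathcal I=\{2\}$ and $\gamma$ arbitrarily close to one. As $\epsilon\to0$, the exponent in Theorem 1 tends to

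$$\frac{2m-1/2}{2m+1}\cdot\frac{m-1/4-j}{m-1/4}=\frac{4(m-j)-1}{4m+2}.$$

*Step 4: the lower bound in part (i).* By the covering bound, the squares of $\mathcal Q_r$ with mass at least $cr^{3/2+\epsilon}$ carry half of the mass. By the mass bound, we can select $K\asymp r^{-3/2+\epsilon}$ of them whose triples are disjoint.

Fix a smooth function that equals $y^j$ near the unit square and is supported in its triple. Rescale it to each selected square and multiply it by $a$, where $a^2=cr^{2m-2}/K$. For small $c$, the resulting functions satisfy

$$\sum_kJ(g_k)\le U,\qquad\|g_k\|_\mu^2\le\sigma^2r^{2m+1-2\epsilon},\qquad K\|\partial_y^jg_k\|_\mu^2\ge c'r^{2(m-j)-1/2+\epsilon}.$$

Take $r=n^{-1/(2m+1-2\epsilon)}$ and apply Lemma B.2. Since $\epsilon$ is arbitrary, the lower bound follows. □
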